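# The Price of Within-Device Comparisons in Decentralized AUPRC Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decentralized methods of Gao, Duan, Zhang and Wu for maximizing the Area Under the Precision-Recall Curve (AUPRC) compare a sample only with samples on the same device. We study how much population AUPRC this costs when communication and computation are free. In our setting, $K$ devices with identically distributed data, each holding $m$ positives among $n\ge 2m$ samples, must choose the better of two models. With pooled scores, the minimax regret is $\Theta(1/\sqrt{Km})$. With within-device rankings, we prove that it is $\Theta(1/\sqrt{Km}+1/(m\log K))$ for $2\le K\le e^m$, so linear speedup ends at $K\asymp m\log^2m$. For fixed $m$, it is $\Theta(1/\sqrt{\min\{n,\log K\}})$. A barrier remains when devices reveal all their score differences, which determine their pairwise losses. The regret is then at least $m^{-1}e^{-\mathcal O(\sqrt{\log K})}$. For fixed $m$, regret $\epsilon$ requires $\exp(\Omega(1/\epsilon))$ devices, whereas $\mathcal O(1/\epsilon^2)$ suffice with pooled scores.

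## 1 Introduction

AUPRC is a standard measure of quality for classifiers on imbalanced data. It depends on the rank of each positive in the whole population, so it is difficult to optimize when the data is spread over many devices.

Gao, Duan, Zhang and Wu [1] let each device form a smoothed average precision (AP) from its own pairs of samples, and they optimize the mean of these local objectives. Their methods, SE-DSCGDM and CE-DSCGDM, reach an $\epsilon$-stationary point with sample complexity $\mathcal O(1/\epsilon^4)$. The link to AUPRC is that AP estimates it. However, AP is unbiased only in the limit of a large *local* dataset, and adding devices does not enlarge any local dataset.

This raises the question of whether their guarantee can be strengthened to one on AUPRC itself that improves as the network grows. For the area under the ROC curve, averaging the local values is unbiased and has error $\mathcal O(1/\sqrt{Km})$. One might hope that a better local objective, or a nonlinear way of combining the devices, does the same for AUPRC.

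We show that it cannot, even with identically distributed devices and only two candidate models. Table 1 lists the rates. Our contributions are as follows.

- For procedures that use within-device rankings, we determine the minimax regret up to constants when $\log K=\mathcal O(m)$, and for all $K$ when the positive rate is fixed. In the first regime, the term $1/(m\log K)$ dominates once $K$ exceeds about $m\log^2m$.
- For a fixed number of positives per device, we determine the regret from rankings for all $n$ and $K$. Regret $\epsilon$ is attainable exactly when both $n$ and $\log K$ are at least of order $1/\epsilon^2$.
- We prove lower bounds for all procedures that use exact within-device score differences. These cover both methods of [1] on a smooth one-parameter model. For fixed $m$, no number of devices polynomial in $1/\epsilon$ suffices, however many negatives each device holds.

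| Information | Regime | Minimax regret |
|---|---|---|
| Pooled scores | all | $\Theta(1/\sqrt{Km})$ |
| Local rankings | $L=\mathcal O(m)$ | $\Theta(1/\sqrt{Km}+1/(mL))$ |
| Local rankings | $m$ fixed | $\Theta(1/\sqrt L)$ |
| Local score differences | all | at least $m^{-1}e^{-\mathcal O(\sqrt{\log 3K})}$ |
| Local score differences | $m$ fixed | $\Omega(1/L)$ and $\mathcal O(1/\sqrt L)$ |

Table 1: Worst-case AUPRC regret in choosing between two models. Here $n\ge2m$ and $L=\min\{n,\log 3K\}$.

## 2 Related Works

### 2.1 AUPRC Maximization

**Optimization.** Qi et al. [2] cast AP maximization as a compositional problem, and Wang et al. [3] improved its convergence rate. Decentralized methods appear in [1, 4]. These results concern stationarity of a surrogate. FeDXL [5] exchanges prediction scores between devices, so it falls outside the restriction studied here.

**Local and global AP.** Ramzi et al. [6] bound the gap between batch-averaged AP and global AP, and Wen et al. [7] study the bias of batch estimators. Psomas et al. [8] observe that within-query rankings cannot determine global AP, because the scores of each query can be transformed separately. That argument uses differences between the groups. Our devices share one score law, and our lower bounds cover every way of combining their information.

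### 2.2 Estimation from Many Small Groups

**Moment methods.** The closest statistical results are those of Tian, Kong and Valiant [9] and Vinayak et al. [10]. They estimate a distribution of coin biases from $n$ tosses of each of $K$ coins. The optimal Wasserstein error is of order $1/n$ when $n=\mathcal O(\log K)$, and $1/\sqrt{n\log K}$ in a range of larger $n$. Algorithm 2 adapts their moment matching. With several positives, however, the law of a ranking is a nonlinear function of the score law, and matching ordinary moments no longer gives a lower bound. The idea of gaining a logarithm by polynomial approximation, used in Algorithm 1, comes from entropy estimation [11, 12].

**Hidden phases.** Lemma 5.3 adapts Uhrig's dynamical decoupling sequence [13] and its universality, proved by Yang and Liu [14]. We prove a version in which the two classes have different envelopes. Lemma 5.7 uses the fact that low-order translation-invariant statistics can miss a Fourier phase, which is familiar from multi-reference alignment [15].

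## 3 Preliminaries

### 3.1 AUPRC and Pairwise Losses

For a model $h$, we work with the negated score $s=-h(\mathbf a)$, so small values are ranked first. A *score law* $P=(P_+,P_-)$ consists of the atomless laws of $s$ for positives and for negatives. Let $u$ and $v$ be their distribution functions. With $\kappa$ negatives per positive, the AUPRC is

$$A_\kappa(P)=\int\frac{u}{u+\kappa v}\,du=\int_0^1\frac{t}{t+Q(t)}\,dt,\tag{3.1}$$

where $Q$ is the quantile function of $\kappa v(s)$ for $s\sim P_+$.

The methods of [1] access the data through labels and through the values and gradients of a loss on pairs from one device. This loss approximates the indicator that one score exceeds another. We read their Eq. (3.2) accordingly, as

$$\ell(\mathbf x;\mathbf a_j,\mathbf a_i)=\operatorname{sigmoid}\big(\rho\,[h(\mathbf x;\mathbf a_j)-h(\mathbf x;\mathbf a_i)]\big).\tag{3.2}$$

### 3.2 Problem Setup

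**Assumption 1.** *Each of $K$ devices holds $m\ge1$ positives and $q=n-m\ge m$ negatives. All samples are independent, and the two class-conditional distributions are the same on every device.*

**Assumption 2.** *There are two given models $h_1,h_2$, whose class-conditional score distributions are atomless and otherwise unknown.*

Let $\kappa=q/m$. A procedure outputs one of the models. Its *regret* is the larger of the two values of $A_\kappa$, minus the expected value for its output. It may be any randomized function of the labels and one of the following kinds of information, collected from all devices under both models:

- **rank:** the order of the samples on each device;
- **diff:** all score differences between samples on the same device;
- **pool:** all scores.

The corresponding minimax regrets, over all instances satisfying Assumptions 1–2, obey

$$\mathcal R_{\rm rank}(m,n,K)\ge\mathcal R_{\rm diff}(m,n,K)\ge\mathcal R_{\rm pool}(m,n,K).$$

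Lower bounds on them hold for every topology and communication period. For upper bounds, it suffices to estimate each model's AUPRC, since expected absolute error $\delta$ gives regret at most $2\delta$.

Throughout, $L=\min\{n,\log3K\}$ and $r=\lceil L\rceil$. The positive constants $c,C$ are absolute, while $c_m,C_m$ depend only on $m$. Their values may change between occurrences.

## 4 Minimax Regret of Within-Device Comparisons

### 4.1 Local Rankings

Algorithm 1 reweights the first few terms of a local AP. Set

$$p=m/n,\qquad n'=\lfloor n/2\rfloor,\qquad d=\lfloor\min\{m,L\}/100\rfloor,\qquad\alpha=n'-1-2d\ge0.$$

The shifted Jacobi polynomials

$$J_k(t)=\sum_i(-1)^i\binom ki\binom{k+\alpha}i t^i(1-t)^{k-i}$$

are orthogonal on $[0,1]$ for the weight $(1-t)^\alpha$, with squared norms $1/(2k+\alpha+1)$ [16]. Define $H$ and its Bernstein coefficients $e_j$ by

$$H(t)=(1-t)^\alpha\Big(\sum_{k=0}^d\frac{2k+\alpha+1}{(d+1)(n'-d)}J_k(t)\Big)^2=\sum_{j=0}^{n'-1}e_j\binom{n'-1}jt^j(1-t)^{n'-1-j}.\tag{4.1}$$

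> **Algorithm 1** Corrected local AP, run for each model
>
> 1. Each device independently draws $Z\sim\mathrm{Bin}(n',p)$. If $Z>m$, it reports $0$.
> 2. Otherwise, it ranks its first $Z$ positives together with its first $n'-Z$ negatives. With $Y_j\in\{0,1\}$ indicating a positive at rank $j$, it reports
> $$T=\frac1{pn'}\sum_{j=1}^{n'-1}(1-e_j)\,Y_{j+1}\,\frac{Y_1+\dots+Y_j}{j}.$$
> 3. The network averages the $K$ reports.

**Theorem 4.1.** *Under Assumptions 1–2,*

$$c\Big(\frac1{\sqrt{Km}}+\frac1{L\max\{m,L\}}\Big)\le\mathcal R_{\rm rank}\le C\Big(\frac1{\sqrt{Km}}+\frac1{m\min\{m,L\}}\Big).\tag{4.2}$$

*Algorithm 1 attains the upper bound. Moreover, $\mathcal R_{\rm pool}=\Theta(1/\sqrt{Km})$.*

**Remark 1.** The bounds match whenever $L=\mathcal O(m)$. At a fixed positive rate this covers every $K$, and the regret levels off at $\Theta(1/n^2)$. At any imbalance, (4.2) shows that rankings achieve the pooled rate if and only if $K=\mathcal O(m\log^2(2m))$.

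**Remark 2.** The uncorrected mean of local APs, with exact ranks, does not gain the factor $\log K$. To see this, let $\gamma=1/(100m)$ and $\Lambda=\log(m+1)$.

Model 1 puts a fraction $\gamma/\kappa$ of the negatives before all positives, and the rest after them. Its AUPRC loss is $\gamma\log(1+1/\gamma)>\gamma(\Lambda+3)$. Its expected local AP loss is at most $\gamma\sum_{i=1}^m1/(i+1)\le\gamma\Lambda$.

Model 2 puts a fraction $\eta$ of the positives last and the rest first, where $\eta\kappa/(1+\kappa)=\gamma(\Lambda+1)$. Its expected local loss is at least $\gamma(\Lambda+1)$. Its AUPRC loss is at most $\eta\kappa/(1+\kappa-\eta)\le\gamma(\Lambda+2)$.

As $K\to\infty$, mean local AP therefore selects model 1 and loses more than $1/(100m)$.

### 4.2 Devices with Few Positives

When $m$ is small, Algorithm 2 continues to improve after $\log K$ exceeds $m$. It combines the devices nonlinearly.

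> **Algorithm 2** Moment matching, run for each model
>
> **Input:** $d=\lfloor L/4\rfloor\ge1$ and $k=\lfloor q/d\rfloor$.
>
> 1. For $j=1,\dots,d$, compute the fraction $\hat M_j$ of devices whose first positive precedes all of their first $jk$ negatives.
> 2. Find a law $\hat\mu$ on $[0,\pi]$ minimizing $\max_j|\int\cos^{2j}(\theta/2)\,d\hat\mu-\hat M_j|$.
> 3. With $Q_{\hat\mu}$ its quantile function, return
> $$\tilde A(\hat\mu)=\int_0^1\frac{t\,dt}{t+R(Q_{\hat\mu}(t))^2},\qquad R(\theta)=\sqrt{\kappa\big(1-\cos^{2/k}(\min\{\theta,\pi/2\}/2)\big)}.$$

In both algorithms, "first" refers to a fixed indexing of the samples that does not depend on their scores.

**Theorem 4.2.** *Under Assumptions 1–2,*

$$c_m/\sqrt L\le\mathcal R_{\rm rank}\le C_m/\sqrt L.$$

**Remark 3.** For fixed $m$ and sufficiently many negatives, the number of devices needed for regret $\epsilon$ is therefore $\exp(\Theta(1/\epsilon^2))$.

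### 4.3 Exact Pairwise Losses

The value of the loss (3.2) reveals a score difference, which is more than a ranking. It therefore needs separate lower bounds.

**Theorem 4.3.** *Under Assumptions 1–2,*

$$\text{(a)}\quad\mathcal R_{\rm diff}\ge\frac1m\,e^{-C\sqrt{\log3K}},\qquad\qquad\text{(b)}\quad\mathcal R_{\rm diff}\ge\frac{c_m}L.$$

To apply this to gradient methods, let $\chi(x)=e^{-1/x}$ for $x>0$ and $\chi(x)=0$ otherwise. Consider the smooth family

$$h(x;\mathbf a)=\chi(x)h_1(\mathbf a)+\chi(-x)h_2(\mathbf a),\qquad x\in\mathbb R.$$

**Corollary 4.4.** *The bounds of Theorem 4.3 hold for the worst-case AUPRC regret over this family, for every algorithm that accesses the data only through labels and the values and derivatives of within-device losses (3.2). This includes SE-DSCGDM and CE-DSCGDM. The hard instances can be chosen with scores in $[-1,1]$. Their losses are then bounded above and away from zero, Lipschitz and smooth, as assumed in [1], with constants depending only on $\rho$.*

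**Remark 4.** By part (a), exact losses can achieve the pooled rate only for $K\le m^{1+o(1)}$. None of this contradicts the stationarity theorems of [1]. It limits the AUPRC guarantee that any refinement of those methods can have under the same access to the data.

## 5 Proofs

### 5.1 Proof of Theorem 4.1

We first establish five lemmas. The first two reduce lower bounds to the construction of indistinguishable score laws.

**Lemma 5.1.** *Suppose the information from all devices about a single model has total variation distance at most $1/4$ under $P$ and $P'$. Then the minimax regret is at least $|A_\kappa(P)-A_\kappa(P')|/4$.*

*Proof.* Make the scores of the two models independent given the label. Give them the laws $(P,P')$ in one instance and $(P',P)$ in the other. The observations have total variation distance at most $1/2$. Hence any procedure errs with probability at least $1/4$ in one of the instances. ∎

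Call $P,P'$ *rank twins of order $(m',q')$* if the ranking of $i$ positives and $j$ negatives has the same law under both, for all $i\le m'$ and $j\le q'$. Define *difference twins* in the same way using score differences.

**Lemma 5.2.** *Let $P,P'$ be difference twins, or rank twins with bounded support, of order $(m',q')$. Let $a,b\in(0,1]$ satisfy*

$$\tau:=\Pr(\mathrm{Bin}(m,a)>m')+\Pr(\mathrm{Bin}(q,b)>q')<\frac1{4K}.$$

*Then the corresponding minimax regret is at least $\frac a4|A_{\kappa b/a}(P)-A_{\kappa b/a}(P')|$.*

*Proof.* Replace $P$ by

$$\tilde P_+=aP_++(1-a)\,\mathrm{Unif}[D,2D],\qquad\tilde P_-=bP_-+(1-b)\,\mathrm{Unif}[2D,3D],$$

and treat $P'$ likewise. By bounded convergence, as $D\to\infty$,

$$A_\kappa(\tilde P)\to aA_{\kappa b/a}(P)+\int_a^1\frac{t\,dt}{t+\kappa b}.\tag{5.1}$$

Call the samples drawn from $P$ or $P'$ the core, and use the same core indices in both experiments. Except with probability $\tau$, a device's core has at most $m'$ positives and $q'$ negatives. Condition on such indices.

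For rank twins and large $D$, the core precedes all other samples, so the two rankings have the same law.

For difference twins, couple the cores so that one is a translate of the other by a random amount $\sigma$, whose law does not depend on $D$. Translating the remaining samples by $\sigma$ changes their joint law by at most $n|\sigma|/D$ in total variation. Moreover, $\mathbb E\min\{1,n|\sigma|/D\}\to0$.

In both cases, the distance for $K$ devices is at most $K\tau+o(1)<1/4$. Apply Lemma 5.1 and let $D\to\infty$. ∎

A binomial variable with mean $\lambda$ exceeds $j$ with probability at most $\lambda^{j+1}/(j+1)!$. Also, either $r=n$ or $r\ge\log3K$. Hence a binomial variable $B$ with at most $n$ trials satisfies

$$\mathbb EB\le r/30\quad\Longrightarrow\quad\Pr(B>r)\le1/(9K^2).\tag{5.2}$$

**Lemma 5.3.** *Let $g_+,g_-$ be nonzero odd trigonometric polynomials, nonnegative on $[0,\pi]$, of degrees at most $d_+,d_-$. Let $\varepsilon_\pm\in[-1,1]$, let $m',q'\ge1$, and let $N>m'd_++q'd_-$ be an integer. Consider the two score laws on $[0,\pi]$ whose densities for class $\sigma\in\{+,-\}$ are proportional to*

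$$g_\sigma(\theta)(1+\varepsilon_\sigma\sin N\theta)\qquad\text{and}\qquad g_\sigma(\theta)(1-\varepsilon_\sigma\sin N\theta),$$

*respectively. They are rank twins of order $(m',q')$.*

*Proof.* Put $f_\sigma^\varphi(\theta)=g_\sigma(\theta)(1+\varepsilon_\sigma\cos(N\theta+\varphi))$ on $\mathbb R$. Call a word $w=w_1\cdots w_j$ admissible if it has at most $m'$ letters $+$ and at most $q'$ letters $-$. Define

$$I_w^\varphi[x,y]=\int_{x<\theta_1<\dots<\theta_j<y}\ \prod_if_{w_i}^\varphi(\theta_i)\,d\theta,\qquad S^\varphi[x,y]=1+\sum_{w\ne\emptyset}I_w^\varphi[x,y]\,w.$$

Words multiply by concatenation, and inadmissible words are set to zero.

The series solves the linear equation $\partial_yS=S\sum_\sigma f_\sigma^\varphi(y)\,\sigma$. It is therefore multiplicative over adjacent intervals, and traversing a path backwards inverts it. Since $f_\sigma^\varphi(-\theta)=-f_\sigma^{-\varphi}(\theta)$,

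$$S^\varphi[-\pi,\pi]=S^{-\varphi}[0,\pi]^{-1}\,S^\varphi[0,\pi].\tag{5.3}$$

We claim that $I_w^\varphi[x,x+2\pi]=0$ for all $x,\varphi$ and all nonempty admissible $w$. We use induction on the length $j$. By periodicity, the derivative of this integral in $x$ is

$$f_{w_j}^\varphi(x)\,I^\varphi_{w_1\cdots w_{j-1}}[x,x+2\pi]-f_{w_1}^\varphi(x)\,I^\varphi_{w_2\cdots w_j}[x,x+2\pi].$$

The two terms cancel when $j=1$, and vanish by induction when $j>1$. Thus the integral equals its average over $x\in[0,2\pi]$.

Substitute $\theta_i=x+t_i$. As a function of $x$, the product of the $g_{w_i}(x+t_i)$ has degree less than $N$. The product of the remaining factors is a linear combination of the functions $e^{\mathrm ik(Nx+\varphi)}$, with coefficients independent of $\varphi$. Only $k=0$ survives averaging, so the integral does not depend on $\varphi$. At $\varphi=0$ and $x=-\pi$ it is zero by (5.3). This proves the claim.

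Now (5.3) gives $S^{\pi/2}[0,\pi]=S^{-\pi/2}[0,\pi]$. The probability that $i$ positives and $j$ negatives produce the label sequence $w$ is $i!\,j!\,I_w/(I_+^iI_-^j)$, so it is the same under both laws. Given the label sequence, the order within each class is uniform. ∎

**Lemma 5.4.** *Let $P'$ be obtained from $P$ by exchanging the classes. With $t=(u+v)/2$ and $w=(u-v)/2$,*

$$A_1(P)-A_1(P')=-\int\log t\,dw.$$

*Proof.* Since $u^2-v^2=4tw$, the left side is

$$\int\frac{u\,du-v\,dv}{u+v}=\int\frac{d(tw)}t=\int dw+\int\frac wt\,dt.$$

We have $|w|\le t$, and $w$ vanishes at both ends. Integration by parts finishes the proof. ∎

**Lemma 5.5.** *In (4.1), $e_0=1$, $e_j=0$ for $j>2d$, and $|e_j|\le9^d$ for all $j$. Moreover, $\int_0^1H=1/((d+1)(n'-d))$.*

*Proof.* The weights of the $J_k$ in (4.1) sum to one, and $J_k(0)=1$. Hence $e_0=1$. Orthogonality gives the integral, and divisibility by $(1-t)^\alpha$ gives $e_j=0$ for $j>2d$.

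The polynomial $H$ is a convex combination of the products $(1-t)^\alpha J_kJ_l$ with $k,l\le d$. Write such a product in the Bernstein basis of degree $\nu=k+l+\alpha$. For $i\le k$,

$$\binom{k+\alpha}i\binom{l+\alpha}{j-i}\le\binom\nu i\binom{\nu-i}{j-i}\le2^j\binom\nu j.$$

Its $j$-th coefficient therefore has absolute value at most

$$2^j\sum_i\binom ki\binom l{j-i}=2^j\binom{k+l}j\le9^d.$$

Raising the degree to $n'-1$ replaces the coefficients by convex combinations of them. ∎

*Proof of Theorem 4.1.* **Lower bound.** First, let each positive lie before all negatives with probability $y$, and after them otherwise. Use fixed uniform laws on three disjoint intervals. The AUPRC is $y+\int_y^1t/(t+\kappa)\,dt$, whose derivative in $y$ is at least $1/2$.

Compare $y=3/4$ with $y=3/4+1/(10\sqrt{Km})$. The Kullback–Leibler divergence of the second pooled sample from the first is at most $16/300$. By Pinsker's inequality, their total variation distance is below $1/4$. Lemma 5.1 gives

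$$\mathcal R_{\rm pool}\ge1/(80\sqrt{Km}).\tag{5.4}$$

Next, apply Lemma 5.3 with $g_\pm=\frac12\sin\theta$, $\varepsilon_\pm=\pm1$ and $N=2r+1$. The resulting twins have order $(r,r)$ and differ by exchanging the classes. In Lemma 5.4,

$$t=\sin^2(\theta/2),\qquad dw=\tfrac14[\cos(N-1)\theta-\cos(N+1)\theta]\,d\theta.$$

Using $-\log t=2\log2+2\sum_{j\ge1}\cos(j\theta)/j$, we obtain

$$A_1(P)-A_1(P')=\frac\pi4\Big(\frac1{N-1}-\frac1{N+1}\Big)=\frac\pi{8r(r+1)}.$$

Take $a=\min\{r,m\}/(30m)$ and $b=a/\kappa$. Both binomial means in Lemma 5.2 are at most $r/30$, so (5.2) gives $\tau\le2/(9K^2)$. Therefore

$$\mathcal R_{\rm rank}\ge\frac{\pi\min\{r,m\}}{960\,m\,r(r+1)}\ge\frac c{L\max\{m,L\}}.$$

**Upper bound.** Let $M=\min\{m,L\}$, and note that $m/3\le pn'\le m/2$. Imagine first that a device has an unlimited supply of positives. Then $T$ is computed from $n'$ independent labeled samples with positive rate $p$.

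Condition on one sample being a positive with score $s$, and put $t=pu(s)+(1-p)v(s)$. The number of samples before it is $\mathrm{Bin}(n'-1,t)$. Given any nonzero value of this number, the expected fraction of positives among them is $u/(u+\kappa v)$. Since $e_0=1$,

$$\mathbb ET=\int\frac u{u+\kappa v}\,(1-H(t))\,du.$$

As $H\ge0$ and $p\,du\le dt$, Lemma 5.5 gives

$$|\mathbb ET-A_\kappa(P)|\le\frac1{p(d+1)(n'-d)}\le\frac C{mM}.\tag{5.5}$$

For the variance, let $S=\sum_jY_{j+1}(Y_1+\dots+Y_j)/j$. Deleting the sample of rank $i$ changes $S$ by at most

$$\Delta_i=Y_i+\sum_{j\ge i}Y_{j+1}/j.$$

The dual Hardy inequality, $\sum_i(\sum_{j\ge i}z_j/j)^2\le4\sum_jz_j^2$, yields $\sum_i\Delta_i^2\le9\sum_iY_i$. The Efron–Stein inequality bounds a variance by the expected sum of squared changes under deletion [17]. Hence $\operatorname{Var}S\le9pn'$.

Lemma 5.5 also gives $|pn'T-S|\le2d\,9^d\le e^{3d}\le e^{0.03M}$. Thus

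$$\sqrt{\operatorname{Var}T}\le C\big(m^{-1/2}+e^{0.03M}/m\big).\tag{5.6}$$

The actual report is $T\mathbf 1\{Z\le m\}$, and a Chernoff bound gives $\Pr(Z>m)\le e^{-m/6}$. By (5.5), (5.6) and Cauchy–Schwarz, this truncation changes the mean by at most $\|T\|_2e^{-m/12}\le Ce^{-m/20}$. It increases the standard deviation by at most $|\mathbb ET|e^{-m/12}$. The average of $K$ reports therefore has expected absolute error at most

$$C\Big(\frac1{mM}+e^{-m/20}+\frac1{\sqrt{Km}}+\frac{(3K)^{0.03}}{m\sqrt K}\Big)\le C\Big(\frac1{mM}+\frac1{\sqrt{Km}}\Big).$$

Finally, pooled data can be treated as a single device, so

$$\mathcal R_{\rm pool}(m,n,K)\le\mathcal R_{\rm rank}(Km,Kn,1)\le C/\sqrt{Km}.\qquad∎$$

### 5.2 Proof of Theorem 4.2

We use two kernels. The first is

$$\Lambda_j(\theta)=\Big(\frac{\sin(j\theta/2)}{j\sin(\theta/2)}\Big)^6.$$

It is an even trigonometric polynomial of degree $3(j-1)$, bounded by $\min\{1,(\pi/(j|\theta|))^6\}$ on $[-\pi,\pi]$.

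The second is the probability density $g_0$ on $\mathbb R$ proportional to $(\sin(s/2)/s)^6$. Its Fourier transform is supported in $[-3,3]$. Let $G$ be its distribution function, and let $\nu,\nu'$ be the laws with densities $g_0(s)(1\pm\sin7ms)$.

We write $W_j$ for the Wasserstein distance of order $j$, which is the $L^j$ distance between quantile functions.

**Lemma 5.6.** *For each $m$ there is $\gamma\in(0,1/4)$ with the following property. Let $P_r,P_r'$ be sequences of score laws and let $\kappa_r>0$. Suppose that, for a positive sample, $\kappa_rv(s)$ has the form*

$$\gamma_r+\delta_rX_r\ \text{ under }P_r,\qquad\gamma_r+\delta_rX_r'\ \text{ under }P_r'.$$

*Suppose also that $\gamma_r\to\gamma$, that $0<\delta_r\to0$, and that the laws of $X_r,X_r'$ converge to $\nu,\nu'$ in $W_1$. Then, for all large $r$, both AUPRCs exceed $1/2$ and*

$$|A_{\kappa_r}(P_r)-A_{\kappa_r}(P_r')|\ge c_m\delta_r.$$

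*Proof.* Let $Q_r$ be the quantile function of $X_r$. By (3.1),

$$A_{\kappa_r}(P_r)=\int_0^1\frac{t\,dt}{t+\gamma_r}-\delta_r\int_0^1\frac{t\,Q_r(t)\,dt}{(t+\gamma_r)(t+\gamma_r+\delta_rQ_r(t))}.$$

Since $\gamma_r+\delta_rQ_r\ge0$, the factor multiplying $Q_r$ in the last integral is at most $1/\gamma_r$. It converges in measure to $t/(t+\gamma)^2$. The same holds for $P'_r$, so the AUPRC difference divided by $\delta_r$ tends to

$$\Gamma(\gamma)=\int_0^1\frac{t\,(Q_{\nu'}(t)-Q_\nu(t))}{(t+\gamma)^2}\,dt.$$

This function is analytic on $\gamma>0$. If it vanished identically, its expansion at infinity would show that all moments of $t(Q_{\nu'}-Q_\nu)$ vanish. That would force $\nu=\nu'$, which is false. So we can choose $\gamma\in(0,1/4)$ with $\Gamma(\gamma)\ne0$. Both AUPRCs tend to $1-\gamma\log(1+1/\gamma)>1/2$. ∎

*Proof of Theorem 4.2.* **Lower bound.** Fix $m$, and take $\gamma$ from Lemma 5.6. Theorem 4.1 covers bounded $r$, so let $r$ be large.

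Put $\kappa_r=r/(30m)$ and $N=7mr$. Let $\theta_0$ be a multiple of $2\pi/N$ nearest to $2\sqrt{\gamma/\kappa_r}$, so that $\theta_0\asymp r^{-1/2}$. Apply Lemma 5.3 with $\varepsilon_+=1$, $\varepsilon_-=0$ and

$$g_+(\theta)=\sin\theta\,[\Lambda_r(\theta-\theta_0)+\Lambda_r(\theta+\theta_0)],\qquad g_-(\theta)=\tfrac12\sin\theta.$$

Since $N>3mr+r$, this gives rank twins of order $(m,r)$. Both have $v(\theta)=\sin^2(\theta/2)$.

For a positive sample, let $z=r(\theta-\theta_0)$. On its support, the density of $z$ is proportional to

$$\frac{\sin\theta}{\sin\theta_0}\,\big[\Lambda_r(z/r)+\Lambda_r(z/r+2\theta_0)\big]\,(1\pm\sin7mz).$$

Because $r\theta_0\to\infty$, this converges pointwise to a multiple of the density of $\nu$ or $\nu'$. It is also bounded by $C(1+|z|)^{-5}$. Indeed, $\sin\theta/\sin\theta_0\le1+|z|$ for large $r$, and the distance from $\theta+\theta_0$ to $2\pi\mathbb Z$ is at least $|\theta-\theta_0|$. Thus the two laws of $z$ converge in $W_1$ and have bounded second moments.

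Taylor's formula gives $\kappa_rv(\theta)=\gamma_r+\delta_r\big(z+\mathcal O(z^2/(r\theta_0))\big)$, where

$$\gamma_r=\kappa_r\sin^2(\theta_0/2)\to\gamma,\qquad\delta_r=\frac{\kappa_r\sin\theta_0}{2r}\asymp r^{-1/2}.$$

By Lemma 5.6, the twins differ in $A_{\kappa_r}$ by at least $c_m/\sqrt r$. Apply Lemma 5.2 with $a=1$ and $b=r/(30q)$. Then $\kappa b=\kappa_r$, and (5.2) verifies the condition on $\tau$.

**Upper bound.** The claim is trivial for $L<4$. Otherwise, take $d,k$ as in Algorithm 2, so that $d/m\le\kappa/k\le2d/m$.

For a positive sample, define $\theta\in[0,\pi]$ by $\cos^2(\theta/2)=(1-v(s))^k$, and let $\mu$ be its law. Then $\mathbb E\hat M_j=\int\cos^{2j}(\theta/2)\,d\mu$. The largest error $\delta=\max_j|\hat M_j-\mathbb E\hat M_j|$ satisfies

$$\mathbb E\delta\le\sqrt{d/K}\le\sqrt{3d}\,e^{-2d}.$$

The corresponding moments of $\mu$ and $\hat\mu$ differ by at most $2\delta$. As a polynomial in $\cos^2(\theta/2)$, the function $\cos j\theta$ is a shifted Chebyshev polynomial, whose coefficients have absolute sum at most $6^j$. Therefore $|\int\cos j\theta\,d(\mu-\hat\mu)|\le2\cdot6^j\delta$ for $j\le d$.

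Let $\zeta$ be independent noise on $[-\pi,\pi]$ with density proportional to $\Lambda_{\lfloor d/3\rfloor+1}$. Then $\mathbb E|\zeta|^3\le C/d^3$. The smoothed variable $\arccos\cos(\theta+\zeta)$ is within $|\zeta|$ of $\theta$, and its density at $y\in[0,\pi]$ is

$$\frac1\pi+\frac2\pi\sum_{j=1}^d\mathbb E[\cos j\zeta]\,\mathbb E[\cos j\theta]\cos jy.$$

Hence the smoothed versions of $\mu$ and $\hat\mu$ are within $3\cdot6^d\delta$ in total variation. Since $6<e^2$,

$$\mathbb EW_3(\mu,\hat\mu)\le C/d+\pi(3\cdot6^d\,\mathbb E\delta)^{1/3}\le C/d.\tag{5.7}$$

It remains to pass from $\mu$ to AUPRC. For $\theta\le\pi/2$ we have $R(\theta)^2=\kappa v(s)$. For larger $\theta$, both quantities are at least $\kappa(1-2^{-1/k})\ge d/(2m)$. Thus

$$|\tilde A(\mu)-A_\kappa(P)|\le2m/d.$$

On $[0,\pi/2]$, the function $1-\cos^{2/k}(\theta/2)$ is at least $\sin^2(\theta/2)/k$, and its derivative is at most $\tan(\theta/2)/k$. Hence $R$ is Lipschitz with constant $\sqrt{\kappa/(2k)}\le\sqrt{d/m}$. Also, $|\partial_R\,[t/(t+R^2)]|\le t^{-1/2}$, and $t^{-1/2}\in L^{3/2}(0,1)$. Hölder's inequality gives

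$$|\tilde A(\mu)-\tilde A(\hat\mu)|\le C\sqrt{d/m}\;W_3(\mu,\hat\mu).$$

By (5.7), the expected error is at most $2m/d+C/\sqrt{md}\le C_m/\sqrt L$. ∎

### 5.3 Proof of Theorem 4.3

We need a source of difference twins and a lower bound on their AUPRC gap.

**Lemma 5.7.** *Suppose that, for every $\varphi$, the functions*

$$f_\sigma(s)=g_\sigma(s)+\tilde g_\sigma(s)\cos(\omega s+\varphi),\qquad\sigma\in\{+,-\},$$

*are probability densities. Suppose $g_\sigma,\tilde g_\sigma$ are integrable, with Fourier transforms supported in $[-B_\sigma,B_\sigma]$. If $\omega>m'B_++q'B_-$, then any two values of $\varphi$ give difference twins of order $(m',q')$.*

*Proof.* Take samples with labels $\sigma_1,\dots,\sigma_j$, at most $m'$ positive and at most $q'$ negative. The joint density of the differences $t_i=s_i-s_1$ is $\int\prod_if_{\sigma_i}(x+t_i)\,dx$, where $t_1=0$.

Expanding the cosines gives a linear combination of terms

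$$e^{\mathrm ik\varphi}\int e^{\mathrm ik\omega x}\,\Pi(x)\,dx,$$

with coefficients independent of $\varphi$. Each $\Pi$ is a product of translates of the $g_\sigma$ and $\tilde g_\sigma$. These factors are bounded and integrable, so $\Pi$ is integrable, and its Fourier transform is supported inside $(-\omega,\omega)$. Every term with $k\ne0$ therefore vanishes. ∎

**Lemma 5.8.** *For every integer $N\ge1$, there are difference twins of order $(N,N)$ whose values of $A_1$ differ by at least $e^{-CN}$.*

*Proof.* For $\gamma,D>0$ and $\omega>6N$, consider the class densities

$$f_\pm(s)=\frac{\gamma g_0(s+D)+g_0(s)\,(1\pm\cos(\omega s+\varphi))}{1+\gamma}.$$

Adding $\pi$ to $\varphi$ exchanges the classes, and gives a twin by Lemma 5.7.

Apply Lemma 5.4 and let $D\to\infty$. The integrand is dominated by $g_0|\log G|$, and constants integrate to zero against $g_0(s)e^{\mathrm i\omega s}$. The gap therefore tends to $-\operatorname{Re}(e^{\mathrm i\varphi}\Psi(\gamma,\omega))/(1+\gamma)$, where

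$$\Psi(\gamma,\omega)=\int g_0(s)\log\big(1+G(s)/\gamma\big)\,e^{\mathrm i\omega s}\,ds.$$

Since $\varphi$ is free, it suffices to prove

$$\delta:=\sup_{\gamma>0,\ |\omega|>6N}\frac{|\Psi(\gamma,\omega)|}{1+\gamma}\ge e^{-CN}.$$

We have $\delta\le1$, because AUPRC gaps are at most one. For $|\omega|>6N$, we also have $|\Psi|\le\min\{(1+\gamma)\delta,1/\gamma\}$. Splitting the integral at $\gamma=\delta^{-1/2}$ gives

$$\int_0^\infty\gamma^{-1/2}|\Psi(\gamma,\omega)|\,d\gamma\le5\delta^{1/4}.$$

This holds trivially if $\delta=0$.

Now use the Mellin integral

$$\int_0^\infty\gamma^{z-1}\log(1+t/\gamma)\,d\gamma=\frac{\pi t^z}{z\sin\pi z},\qquad0<\operatorname{Re}z<1,$$

with $z=\frac12+\mathrm i\beta$ and $\beta\ge1$. For $F_\beta=g_0G^z$, Fubini's theorem yields

$$\Big|\int F_\beta(s)e^{\mathrm i\omega s}\,ds\Big|\le C\beta e^{\pi\beta}\delta^{1/4}\qquad\text{for all }|\omega|>6N.\tag{5.8}$$

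On the other hand, $F_\beta$ oscillates near zero at a frequency proportional to $\beta$. To use this, let $\xi=G'(0)/G(0)=2g_0(0)$. Fix a smooth function $\psi$ supported in $(\xi/2,2\xi)$ with $\psi(\xi)=1$, and put $\vartheta(s)=\int\psi(y)e^{-\mathrm iys}\,dy$. As $\beta\to\infty$,

$$2^{\mathrm i\beta}F_\beta(s/\beta)\to2^{-1/2}g_0(0)\,e^{\mathrm i\xi s}$$

pointwise and boundedly. Since $\vartheta$ is integrable and $\int\vartheta(s)e^{\mathrm i\xi s}ds=2\pi$, for all large $\beta$ we get

$$c\le\Big|\int F_\beta(s/\beta)\vartheta(s)\,ds\Big|=\beta\,\Big|\int\psi(y)\int F_\beta(s)e^{-\mathrm i\beta ys}\,ds\,dy\Big|.$$

Take $\beta=C_0N$, where the absolute constant $C_0>12/\xi$ is large enough for this inequality. Every frequency $\beta y$ on the right exceeds $6N$. So (5.8) gives $c\le C\beta^2e^{\pi\beta}\delta^{1/4}$, and hence $\delta\ge e^{-CN}$. ∎

*Proof of Theorem 4.3.* **(a)** Use the twins of Lemma 5.8 with $N=\lceil\sqrt{\log3K}\rceil$. In Lemma 5.2, take $a=e^{-2N}/m$ and $b=a/\kappa$. Both binomial means equal $e^{-2N}$, so

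$$\tau\le2e^{-2N(N+1)}\le1/(9K^2).$$

The regret is therefore at least $e^{-2N}e^{-CN}/(4m)$.

**(b)** Fix $m$, take $\gamma$ from Lemma 5.6, and first let $r$ be large. Give the positives the law $\nu$ or $\nu'$, and give the negatives the density $g_0(s/r)/r$. Lemma 5.7 applies with $B_+=3$, $B_-=3/r$ and $\omega=7m>3m+3$. These laws are therefore difference twins of order $(m,r)$.

With $\kappa_r=2\gamma$,

$$\kappa_rv(s)=\gamma+\frac{2\gamma g_0(0)}r\,X_r(s),\qquad X_r(s)=\frac{r\,(G(s/r)-1/2)}{g_0(0)}.$$

Here $|X_r(s)|\le|s|$ and $X_r(s)\to s$. Lemma 5.6 gives a gap of at least $c_m/r$. Apply Lemma 5.2 with $a=1$ and $b=2\gamma/\kappa$. Its condition follows from (5.2), because $qb=2\gamma m\le r/30$ for large $r$.

If $r$ is bounded in terms of $m$, then so is $K$ or $n$. For bounded $K$, use (5.4). For bounded $n$, use Lemma 5.8 with $N=n$, and Lemma 5.2 with $a=1/4$ and $b=a/\kappa$, for which $\tau=0$. ∎

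*Proof of Corollary 4.4.* In every pair of instances used for Theorem 4.3, both models have AUPRC greater than $1/2$. This is immediate for (5.4), and Lemma 5.6 gives it for the main construction in (b). In the other cases $\kappa b\le1/4$, so the limit (5.1) is at least $\int_0^1t/(t+1/4)\,dt>1/2$.

The total variation bounds for these instances are strict. Conditioning the scores on a sufficiently large interval preserves those bounds and changes the AUPRCs arbitrarily little. Rescaling the scores into $[-1,1]$ then changes neither the information nor the AUPRCs. The stated regularity follows because $\chi,\chi',\chi''$ are bounded.

Every within-device loss and its derivatives, at every $x$, are functions of the within-device differences of $h_1$ and $h_2$. A point $x>0$ ranks as $h_1$ does, and a point $x<0$ ranks as $h_2$ does. The point $x=0$ gives the constant model, whose AUPRC is $m/n\le1/2$. Replacing an output $x\ge0$ by $h_1$ and an output $x<0$ by $h_2$ thus gives a difference-based procedure with no larger regret on these instances. ∎

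## 6 Conclusion

In the worst case, a growing network cannot make up for comparing samples only within devices. From local rankings, we determined the minimax AUPRC regret when $\min\{n,\log K\}=\mathcal O(m)$ and when $m$ is fixed. From exact pairwise losses, we showed that the regret cannot decay as a power of $K$. A guarantee with such decay therefore needs further information, such as scores exchanged between devices.

Our results have limits. The upper bounds concern choosing between given models, and the constants $c_m$ are not explicit. For rankings, the rate remains open when both $m$ and $L/m$ grow. For score differences and fixed $m$, we have placed the rate between $1/L$ and $1/\sqrt L$ but have not determined it.

## References

[1] H. Gao, Y. Duan, Y. Zhang, and J. Wu. Decentralized stochastic compositional gradient descent for AUPRC maximization. *SDM*, 2024.

[2] Q. Qi, Y. Luo, Z. Xu, S. Ji, and T. Yang. Stochastic optimization of areas under precision-recall curves with provable convergence. *NeurIPS*, 2021.

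[3] G. Wang, M. Yang, L. Zhang, and T. Yang. Momentum accelerates the convergence of stochastic AUPRC maximization. arXiv:2107.01173, 2021.

[4] X. Wu, Z. Hu, J. Pei, and H. Huang. Serverless federated AUPRC optimization for multi-party collaborative imbalanced data mining. arXiv:2308.03035, 2023.

[5] Z. Guo, R. Jin, J. Luo, and T. Yang. FeDXL: Provable federated learning for deep X-risk optimization. *ICML*, 2023.

[6] E. Ramzi, N. Thome, C. Rambour, N. Audebert, and X. Bitot. Robust and decomposable average precision for image retrieval. *NeurIPS*, 2021.

[7] P. Wen, Q. Xu, Z. Yang, Y. He, and Q. Huang. Exploring the algorithm-dependent generalization of AUPRC optimization with list stability. *NeurIPS*, 2022.

[8] B. Psomas, M. Mahdi, M. Thomas, D. P. Paudel, G. Tolias, and G. Kordopatis-Zilos. Global average precision for representation learning. arXiv:2610.09863, 2026.

[9] K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

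[10] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

[11] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 2015.

[12] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

[13] G. S. Uhrig. Keeping a quantum bit alive by optimized π-pulse sequences. *Physical Review Letters*, 98:100504, 2007.

[14] W. Yang and R.-B. Liu. Universality of Uhrig dynamical decoupling for suppressing qubit pure dephasing and relaxation. *Physical Review Letters*, 101:180403, 2008.

[15] A. S. Bandeira, J. Niles-Weed, and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2020.

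[16] G. Szegő. *Orthogonal Polynomials*, Chapter IV. American Mathematical Society, 4th edition, 1975.

[17] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*, Theorem 3.1. Oxford University Press, 2013.
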